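# A hard phase in extensive-rank robust PCA: low-degree lower bounds up to a constant fraction of the entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust principal component analysis in the teacher–student model of Kabashima, Krzakala, Mézard, Sakata and Zdeborová. An $\alpha N\times\pi N$ matrix of rank $N$ with Gaussian factors is observed exactly on an unknown random fraction $\epsilon$ of its entries, and with Gaussian errors elsewhere. Their analysis predicts that this problem is as easy as matrix completion, with threshold $\epsilon=\gamma:=1/\alpha+1/\pi$. We exhibit a barrier far above this value. Let $\alpha,\pi$ be large and comparable, and let the errors have unit variance. If $\epsilon\le c\gamma^{3/4}$, every sum of functions that each read at most $cN^2/\log^2(1/\gamma)$ entries has mean-squared error at least $c\gamma$, an order that ordinary PCA already achieves. Both scales are optimal. For $\epsilon\ge C\gamma^{3/4}$, a polynomial-time algorithm reaches any prescribed error. For $\epsilon\ge C\gamma$, an estimator that reads all $\Theta(N^2)$ entries has vanishing error, and matrix completion is solvable in polynomial time. The lower bound composes two regression problems, one along a row and one along the columns, so that their degrees multiply.

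## I. Introduction

In matrix completion we see a few entries of a low-rank matrix. In robust PCA we see the same entries, but they are hidden among corrupted ones. How much does it cost not to know which entries are clean?

Kabashima et al. [1] addressed this question when the rank is a finite fraction of the dimension. Their state evolution gives the same continuous transition for both problems, and hence no hard phase. They also reported that implementations did not reach the predicted performance for robust PCA, and left the improvement of the algorithm for future work.

We determine, up to constant factors, how far such an improvement can go according to the low-degree criterion. Hiding the positions changes the required fraction of clean entries from order $\gamma$ to order $\gamma^{3/4}$. The barrier persists until the degree is a constant fraction of the number of entries.

### A. Statement of the problem

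Let $F\in\mathbb R^{M\times N}$ and $X\in\mathbb R^{N\times P}$ have independent centered Gaussian entries, of variances $1/N$ and $1$ respectively. Put $Z=FX$. Each entry belongs to the *clean set* $\Omega$ independently with probability $\epsilon$. We observe

$$Y_{\mu l}=Z_{\mu l}+W_{\mu l},$$

where $W_{\mu l}=0$ on $\Omega$, and the other $W_{\mu l}$ are independent $\mathcal N(0,\Delta)$.

In **robust PCA**, only $Y$ is given. This is the model of [1] with $\Delta_s=0$ and $\Delta_l=\Delta$, and the phase diagram in [1] uses $\Delta=1$. In **matrix completion**, we are given $\Omega$ and $Y_\Omega$.

We let $N\to\infty$ with $M/N\to\alpha$ and $P/N\to\pi$. The parameters $\alpha,\pi,\epsilon,\Delta$ are fixed and known. Write

$$\gamma=\frac1\alpha+\frac1\pi,\qquad L=\max(\alpha,\pi),\qquad \mathrm{MSE}(\hat Z)=\frac{\mathbb E\|\hat Z-Z\|_F^2}{MP}.$$

The threshold predicted in [1] for both problems is $\epsilon=\gamma$. The letters $c,C$ denote positive universal constants, which may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one.

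### B. Low-degree and efficient inference

An estimator has **degree at most $D$** if each of its entries is a finite sum $\sum_S g_S(Y_S)$. Here every $S$ contains at most $D$ entries, and every $g_S$ is an arbitrary square-integrable function.

This is the coordinate degree of [10, 11]. It includes polynomials of degree $D$ after any entrywise preprocessing. It also allows arbitrary computations, such as tests for exact linear relations, on each group of $D$ entries.

We call a problem **efficiently solvable** if, for every fixed target error, some randomized polynomial-time algorithm has $\limsup_N\mathrm{MSE}$ below that target.

### C. Statement of the main result

**Theorem 1.** *Let $\alpha,\pi\ge1$ and $\Delta>0$, and suppose that*

$$\epsilon\le c\,L^{-1/2}(L+\Delta)^{-1/4}.$$

*For all large $N$, every estimator for robust PCA of degree at most $cN^2/\log^2(2L)$ satisfies*

$$\mathrm{MSE}\ge c\,\frac{\Delta}{L+\Delta}.$$

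The theorem remains true if independent noise is added to every entry. Indeed, averaging an estimator over this noise increases neither its degree nor its error. This covers $\Delta_s>0$ in [1], with $\Delta=\Delta_l-\Delta_s$.

**Theorem 2.**

*(a) If $1\le\Delta\le c/\gamma$ and $\epsilon\ge C\gamma^{3/4}$, robust PCA is efficiently solvable.*

*(b) If $\epsilon\ge C\gamma$, matrix completion is efficiently solvable.*

*(c) If $\epsilon\ge C\gamma$ and $\Delta>0$, the minimum MSE of robust PCA tends to zero.*

For $\Delta=1$ and large $\alpha=\pi$, these results give the following phase diagram.

| Clean fraction | Matrix completion | Robust PCA |
|---|---|---|
| $C\gamma\le\epsilon\le c\gamma^{3/4}$ | efficiently solvable | minimum MSE tends to zero, but $\mathrm{MSE}\ge c\gamma$ up to degree $cN^2/\log^2(1/\gamma)$ |
| $\epsilon\ge C\gamma^{3/4}$ | efficiently solvable | efficiently solvable |

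The rank-$N$ truncated SVD of $Y$ has error $O(\gamma)$ even when $\epsilon=0$. In the first line, the clean entries therefore determine the matrix asymptotically, yet they improve the low-degree error by at most a constant factor.

### D. Related work and positioning of our contribution

Maillard et al. [2] showed that the mean-field equations of [1] neglect terms that matter at extensive rank. The discrepancy studied here has a different origin, explained in Sec. II A.

Convex methods for robust PCA [3] tolerate dense errors with random signs [4]. For $n\times n$ matrices, Chen et al. [5] obtain exact recovery when $\epsilon^2\gtrsim N\log^6n/n$, up to incoherence factors. Huber-loss methods for oblivious outliers are studied in [6], and worst-case hardness in [7].

If $X$ is revealed, each row becomes a regression with oblivious outliers. For this regression, Diakonikolas et al. [8] prove a statistical-query lower bound of order $\sqrt N/\epsilon^2$, up to logarithms, using a specially chosen discrete noise. Compton and Schramm [9] study regression with heterogeneous noise at its computational threshold. We claim no priority for the exponent in the regression setting.

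Our contribution differs in three respects.

- The lower bound concerns estimation in the exact Gaussian model of [1]. It locates the barrier without logarithmic losses in $\epsilon$.
- It reaches degree $\Theta(N^2)$. Revealing one factor cannot give more than $O(N)$, since each row can then be solved from its own entries once $\epsilon\pi>1$.
- The matching algorithm works at linear rank, where a condition containing a power of $\log N$ cannot hold.

The use of cumulants for low-degree estimation is due to Schramm and Wein [12]; see also the dual approach of Sohn and Wein [13]. The word expansion in Lemma 4 is a simple version of monotone expansions for Haar integrals [14]. The multiplication of degrees resembles block composition for approximate degree [15]. The algorithm combines alternating minimization [16], fresh batches as in the golfing scheme [17], and the Huber loss. The identification of clean entries uses the algebraic view of completion [18].

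Section II gives the background. Section III proves a general regression bound, which Sec. IV applies twice to prove Theorem 1. Section V proves Theorem 2.

## II. Elements of the background

### A. Where the exponent comes from

This subsection is heuristic and is not used in the proofs.

In the robust PCA example of [1], the output function averages the two noise components with their prior weights. At residual variance $V$, this gives

$$\hat m(V)=\frac{\epsilon}{V}+\frac{1-\epsilon}{\Delta+V}.$$

This is the Fisher information when the clean positions are known. The general definition of the output function instead requires posterior weights. Then $\hat m(V)$ is the Fisher information of the mixture $\epsilon\mathcal N(0,V)+(1-\epsilon)\mathcal N(0,\Delta+V)$. For $\epsilon^2\Delta\ll V\ll\Delta$,

$$\hat m(V)\approx\frac1\Delta+\frac{\epsilon^2\sqrt\Delta}{2\sqrt2\,V^{3/2}}.$$

For small $\gamma$, the state evolution reduces to $V\approx\gamma/\hat m(V)$. It has a fixed point with $V\asymp\gamma\Delta$ until $\epsilon\approx(32/27)^{1/4}\gamma^{3/4}$. We will prove the lower bound by revealing both factors up to a perturbation of about this variance.

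### B. Standard tools

We use the following matrix estimates [19, 20].

- For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.
- An $a\times b$ matrix with independent centered entries of sub-Gaussian norm $O(1)$ has norm $O(\sqrt{a+b})$ w.h.p.
- Suppose instead that the independent centered entries are bounded by $b_*$, and that their variances sum to at most $\sigma^2$ in every row and column. Then the norm is $O(\sigma+b_*\sqrt{\log(a+b)})$ w.h.p.

Let $g$ be a standard normal variable, $\varphi_v$ the $\mathcal N(0,v)$ density, and $h_k$ the orthonormal Hermite polynomials. For a unit vector $u$ and $x\sim\mathcal N(0,I)$, one has $h_k(u\cdot x)=\langle u^{\otimes k},H_k(x)\rangle$. The map $A\mapsto\langle A,H_k(x)\rangle$ is an isometry from symmetric tensors into the $k$-th Gaussian chaos.

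The joint cumulant of a family $(A_i)$ is

$$\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}\mathbb E\prod_{i\in B}A_i,$$

where $\mathcal P$ runs over set partitions. Over all partitions coarser than a given one, these coefficients sum to zero, unless the given partition has one block.

## III. A regression bound with free observations

### A. Statement

Let $n\le m$. Let $u$ be uniform on the unit sphere of $\mathbb R^n$. The *design* $x_0,\dots,x_m$ consists of independent standard Gaussian vectors, and $s_l=u\cdot x_l$. Given these, draw $y_l\sim\mathsf P_{s_l}$ independently for $1\le l\le m$, where $\mathsf P_s$ is a probability kernel to a standard Borel space. Put

$$\mathsf Q=\mathbb E\,\mathsf P_g,\qquad \zeta_k=\mathbb E[h_k(g)\mathsf P_g].$$

Fix a probability measure $\Lambda$ on the observation space. For a signed measure $\nu$, write $\|\nu\|=\|d\nu/d\Lambda\|_{L^2(\Lambda)}$. Fix also a linear space $\mathcal L$ of bounded measurable functions that contains the constants. We assume, for some $a>0$:

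- **(A1)** $\mathsf P_s\ge\frac13e^{-as^2}\Lambda$.
- **(A2)** $\|\mathsf Q\|\le2$, and $\|\zeta_k\|^2\le a$ for $k\ge1$.
- **(A3)** There is a measurable family of signed measures $b(s)$, with $\mathbb Eb(g)=0$, such that $b(s)$ agrees with $\mathsf P_s-\mathsf Q$ on $\mathcal L$ and $\|b(s)\|^2\le a(1+s^2)e^{as^2}$.

We allow $\sum_k\|\zeta_k\|^2=\infty$, as happens for noiseless observations. Assumption (A3) says that functions in $\mathcal L$ see only a weak channel.

A function is *free in $y_l$* if it belongs to $\mathcal L$ as a function of $y_l$, for all values of its other arguments. Let $\mathcal C_d$ consist of finite sums of bounded measurable functions $f(t,y_1,\dots,y_m)$, with $t\in\mathbb R$, each free in all but at most $d$ of the $y_l$.

Call the design *regular* if $n/2\le\|x_l\|^2\le2n$ for all $l$, and $\|(x_1,\dots,x_m)\|_{\rm op}^2\le5m$. When $m=O(n)$, this holds w.h.p. At a fixed design, define

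$$\|f\|_*^2=\mathbb E\Big[e^{-as_0^2}\int f(t,y)^2e^{-t^2/4}\,dt\Big].$$

**Proposition 3.** *There is a universal $c_0>0$ with the following property. Suppose that $am/n\le c_0$ and $d\le c_0n/\log(2m/n)$. Then there is a function $J\ge0$ of the design, with*

$$\mathbb EJ\le C\,am/n+o(1),$$

*such that, for almost every regular design and every $f\in\mathcal C_d$,*

$$|\mathbb Ef(s_0,y)-\mathbb Ef(g,y)|^2\le J\|f\|_*^2. \tag{1}$$

*In (1) the design is fixed and $g$ is independent of $y$. The $o(1)$ term depends only on $n$.*

Thus the class $\mathcal C_d$ can barely distinguish $s_0$ from an independent Gaussian. The proof uses cumulants up to a Hermite degree proportional to $n$. Beyond that degree, crude exponential estimates suffice.

### B. Cumulants on the sphere

**Lemma 4.** *Let $k_0,\dots,k_j\ge1$. The joint cumulant tensor $\kappa$ of $u^{\otimes k_0},\dots,u^{\otimes k_j}$ vanishes if $\sum k_i$ is odd. If $\sum k_i=2p\le n/4$, then*

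$$\|\kappa\|^2\le4\cdot256^p\,(p/n)^{j+|p-j|}.$$

*Proof.* The odd case follows from symmetry. In the even case,

$$\mathbb Eu^{\otimes2p}=w_p\sum_\sigma\delta_\sigma,\qquad w_p=\prod_{i=0}^{p-1}(n+2i)^{-1}.$$

Here $\sigma$ runs over pairings of the tensor indices, and $\delta_\sigma$ is the corresponding product of Kronecker deltas.

View $\sigma$ as a multigraph with $p$ edges on $\{0,\dots,j\}$. Then $\kappa=\sum_\sigma c_\sigma\delta_\sigma$, where

$$c_\sigma=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}w_{p_B}.$$

The blocks of $\mathcal P$ are unions of connected components, and $p_B$ counts the edges in $B$.

Order the edges and put $z=-2/n$. Expand

$$n^{p_B}w_{p_B}=\prod_{i<p_B}(1-iz)^{-1}$$

in geometric series. Its terms assign to each edge of $B$ a word whose letters are earlier edges of $B$. The weight is $z^r$, where $r$ is the total length of the words.

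Regard each letter as a link between two edges. The sum over $\mathcal P$ cancels every assignment whose links do not connect all components of $\sigma$. There are at least $j+1-p$ components, so surviving assignments have $r\ge(j-p)_+$.

There are at most $\binom{p+r-1}{r}p^r\le2^p(2p)^r$ assignments of length $r$. Hence

$$|c_\sigma|\le2^{p+1}n^{-p}(4p/n)^{(j-p)_+}.$$

Finally, there are at most $(2p)^p$ pairings. Their inner products are nonnegative, and

$$\sum_{\sigma'}\langle\delta_\sigma,\delta_{\sigma'}\rangle=1/w_p\le(2n)^p.$$

Combining these estimates, and using $j-p\le p$, proves the claim. ∎

For a multi-index $k=(k_0,\dots,k_m)$, put $U(k)=\{l\ge1:k_l>0\}$ and $j(k)=|U(k)|$. At a fixed design, let $E_k$ and $K_k$ be the joint moment and joint cumulant, over $u$, of the variables $h_{k_l}(s_l)$ with $k_l>0$.

Both belong to the Gaussian chaos of multidegree $k$ in the design. Lemma 4 bounds $\mathbb EK_k^2$. Also,

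$$\mathbb EE_k^2=\mathbb Eq^{|k|},$$

where $q$ is the inner product of two independent copies of $u$.

Let $n_0=\lfloor c_*n\rfloor$, for a sufficiently small universal $c_*\le1/40$. We claim that

$$\mathcal K:=\sum_{k_0\ge1,\ |k|\le n_0}2^{|k|}(132a)^{j(k)}\mathbb EK_k^2\le C\,am/n+o(1). \tag{2}$$

There are at most $m^j4^p/j!$ indices with $j(k)=j$ and $|k|=2p$. Lemma 4 and $p^j/j!\le e^p$ therefore give

$$\mathcal K\le\sum_{j\ge0}(C\,am/n)^j\sum_{1\le p\le n_0/2}(Cp/n)^{|p-j|}.$$

Choose $c_*$ so that $Cp/n\le1/2$. The inner sum is at most $3$, and it tends to zero when $j=0$. This proves (2) for small $c_0$.

### C. The leading part

On the coordinate $t$, use the reference measure $\Lambda_0=e^{-t^2/4}dt$. The Hermite coefficients of $s\mapsto\delta_s-\mathcal N(0,1)$ are $\zeta_k^0=h_k\varphi_1\,dt$, for $k\ge1$. Their norms relative to $\Lambda_0$ are at most one.

We first record an orthogonality estimate. Fix $u$ and the design, and put

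$$\mathsf M_u=e^{-as_0^2}\Lambda_0\otimes\bigotimes_{l\ge1}\mathsf P_{s_l}.$$

Then $\|f\|_*^2=\mathbb E_u\|f\|_{L^2(\mathsf M_u)}^2$. Let $\nu_S$ be signed measures on the coordinates $\{0\}\cup S$, each of which integrates to zero in every coordinate of $S$. As a functional on $L^2(\mathsf M_u)$,

$$\Big\|\sum_S\nu_S\otimes\bigotimes_{l\notin S}\mathsf P_{s_l}\Big\|^2
\le\sum_S3^{|S|}e^{a\sum_{l\in S\cup\{0\}}s_l^2}\|\nu_S\|^2. \tag{3}$$

Indeed, the density of the $S$-th term depends only on $\{0\}\cup S$ and is centered in each coordinate of $S$. Distinct terms are therefore orthogonal, and (A1) bounds each norm.

The functional in (1) is

$$T=\mathbb E_u\Big[(\delta_{s_0}-\mathcal N(0,1))\otimes\bigotimes_{l\ge1}\mathsf P_{s_l}\Big].$$

Define its leading part by

$$T_1=\sum_S\nu_S\otimes\mathbb E_u\bigotimes_{l\notin S}\mathsf P_{s_l},
\qquad
\nu_S=\sum_{\substack{k_0\ge1,\ |k|\le n_0\\U(k)=S}}K_k\,\zeta^0_{k_0}\otimes\bigotimes_{l\in S}\zeta_{k_l}.$$

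Let $G=\sum_{l\in S\cup\{0\}}x_lx_l^{\mathsf T}$. At a regular design, $\|G\|_{\rm op}\le7m$. Jensen's inequality in the radius of a Gaussian vector gives

$$\mathbb E_ue^{a\,u^{\mathsf T}Gu}\le\det(I-2aG/n)^{-1/2}\le e^{2a\operatorname{tr}G/n}\le2^{|S|+1}. \tag{4}$$

By (3), (4) and Cauchy–Schwarz,

$$|T_1(f)|^2\le J_1\|f\|_*^2,\qquad J_1=2\sum_S6^{|S|}\|\nu_S\|^2.$$

Orthogonality of the $K_k$ and (A2) give $\mathbb EJ_1\le2\mathcal K$.

### D. The remainder

Put $r(s)=\mathsf P_s-\mathsf Q-b(s)$. This measure vanishes on $\mathcal L$. Let $b_k,r_k$ be the Hermite coefficients of $b,r$. Then $b_0=r_0=0$, $\zeta_k=b_k+r_k$ for $k\ge1$, and

$$\sum_k\|b_k\|^2\le3a,\qquad \|r_k\|^2\le8a.$$

All these measures have total mass zero. By Fubini's theorem, **a product with more than $d$ factors of type $r$ vanishes on $\mathcal C_d$.**

Let $B=\sum_{i\le d}\binom mi$.

*Step 1: expansion.* In $T-T_1$, substitute $\mathsf P_s=\mathsf Q+b(s)+r(s)$ and $\zeta_k=b_k+r_k$. Delete the terms with more than $d$ factors of type $r$. Grouping by the positions of factors other than $\mathsf Q$ gives

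$$T-T_1=\sum_U\nu'_U\otimes\mathsf Q^{U^c}\qquad\text{on }\mathcal C_d. \tag{5}$$

The Hermite expansion of $\nu'_U$ in the design is

$$\sum_{k_0\ge1,\ U(k)=U}R_k\,\zeta^0_{k_0}\otimes
\sum_{\substack{H\subset U\\|H|\le d}}\ \bigotimes_{l\in H}r_{k_l}\bigotimes_{l\in U\setminus H}b_{k_l}, \tag{6}$$

where $R_k=E_k-\sum K_{k'}E_{k''}$. This last sum runs over splittings $k=k'+k''$ with disjoint supports, $k'_0\ge1$ and $|k'|\le n_0$. The moment–cumulant formula gives $R_k=0$ whenever $|k|\le n_0$.

To justify (6), test against a fixed bounded function. For fixed $u$, the $s_l$ are independent standard normals, so the scalar Hermite expansion is valid in $L^2$ of the design. It can then be averaged over $u$. Step 2 shows that (6) converges as a Hilbert-valued series. Using a countable determining family of test functions, we conclude that it equals $\nu'_U$ for almost every design.

*Step 2: the coefficients are exponentially small.* Define

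$$w(k)=\sum_{\substack{H\subset U(k)\\|H|\le d}}\ \prod_{l\in H}\|r_{k_l}\|^2\prod_{l\in U(k)\setminus H}\|b_{k_l}\|^2.$$

The tensor multiplying $R_k$ in (6) has squared norm at most $Bw(k)$. For $0\le x<1$ and $96a\le1$, summation over all multi-indices gives

$$\sum_k12^{j(k)}w(k)x^{|k|}\le B(1-x)^{-d-1}e^{36am}. \tag{7}$$

The density of $q$ is at most $\sqrt n(1-q^2)^{(n-3)/2}$. For $d\le n/100$ and large $n$, it follows that

$$\mathbb E[(1-|q|)^{-d-1};\,|q|>1/4]\le2^{d+1}e^{-n/40}.$$

If $|q|\le1/4$ and $|k|>i$, then $|q|^{|k|}\le2^{-i}2^{-|k|}$. Applying (7) on these two ranges yields, for $0\le i\le n_0$,

$$\sum_{|k|>i}12^{j(k)}w(k)\,\mathbb E|q|^{|k|}\le B\,2^{d+2}e^{36am}2^{-i}. \tag{8}$$

There are at most $2^{j(k)+1}$ terms in $R_k$. In each product, $K_{k'}$ and $E_{k''}$ depend on disjoint design vectors. Moreover, $w(k)\le(11a)^{j(k')}w(k'')$. Use Cauchy–Schwarz, and apply (8) with $i=n_0$ and with $i=n_0-|k'|$. We obtain

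$$\sum_U6^{|U|}\mathbb E\|\nu'_U\|^2\le B^2\,2^{d+3}e^{36am}\,2^{-n_0}(1+\mathcal K). \tag{9}$$

*Step 3: comparison with the actual law.* Fix a regular design and any $u$. In (5), substitute $\mathsf Q=\mathsf P_{s_l}-b(s_l)-r(s_l)$. Again, only sets $H$ of at most $d$ new $r$-factors contribute.

By (A1) and (A2), the squared norm of $r(s)$ on $L^2(\mathsf P_s)$ is at most

$$\big(1+\sqrt3e^{as^2/2}(2+\|b(s)\|)\big)^2\le30e^{as^2}(1+\|b(s)\|^2).$$

For fixed $H$, let $V$ denote the positions of the new $b$-factors. Group terms by $S=U\cup V$. Each group contains at most $2^{|S|}$ terms. Apply (3) outside $H$, and then the triangle inequality over $H$. The squared norm of (5) on $\mathcal C_d\subset L^2(\mathsf M_u)$ is at most

$$B^2\,30^d\,e^{a\sum_{l\ge0}s_l^2}\prod_{l\ge1}(1+6\|b(s_l)\|^2)\sum_U6^{|U|}\|\nu'_U\|^2.$$

Regularity gives $\sum_{l\ge0}s_l^2\le7m$. By (A3), the last display is at most

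$$J_2:=B^2\,30^de^{Cam}\sum_U6^{|U|}\|\nu'_U\|^2.$$

Averaging over $u$ gives $|(T-T_1)(f)|^2\le J_2\|f\|_*^2$.

The assumptions imply $\log B+d+am\le Cc_0\log(1/c_0)\,n$. Hence (9) gives

$$\mathbb EJ_2\le C\exp\big(Cc_0\log(1/c_0)\,n\big)\,2^{-c_*n}.$$

This tends to zero when $c_0$ is small compared with $c_*$. Taking $J=2J_1+2J_2$ proves Proposition 3. ∎

## IV. The lower bound for robust PCA

We hide a perturbation of one row of $F$ and a perturbation of every column of $X$. The column perturbations blur the clean entries of the chosen row. Removing the blur in one column requires order $N$ entries, and the row regression requires order $N$ such columns.

### A. Reduction to two regressions

By symmetry it suffices to treat the first row. By truncation in $L^2$, we may assume that every summand of the estimator is bounded. Put

$$n=\lfloor N/2\rfloor,\qquad v=c_1\frac{\Delta}{L+\Delta},\qquad a=C_1\Big(\frac v\Delta+\epsilon^2\sqrt{\Delta/v}\Big).$$

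The constant $C_1$ is large and universal. By choosing $c_1$ and then the constant in Theorem 1, we can make $aL$ smaller than any prescribed universal constant. We may also assume $\epsilon\le1/2$.

Choose two disjoint blocks of $n$ latent coordinates, denoted by one and two primes. Decompose the following Gaussian vectors into independent parts:

$$F'_1=\bar F'_1+\sqrt{v/N}\,\theta_0,\qquad X''_l=\bar X''_l+\sqrt v\,\theta_l,$$

where $\theta_0,\dots,\theta_P$ are standard Gaussian. Reveal $\bar F'_1$, the $\bar X''_l$, and all remaining entries of the factors.

Write $\sqrt{v/N}\,\theta_l=\sigma_lu_l$, with $\|u_l\|=1$. W.h.p., every $\sigma_l^2$ lies in $[v/4,v]$. Condition on this event, which preserves independence, and reveal $\sigma_0$.

Set $x_l=X'_l$ and $\tilde x_\mu=\sqrt N F''_\mu$. These are independent standard Gaussian designs. After subtraction of known quantities, the observations are

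$$
\begin{aligned}
Y_{1l}&=\sigma_0\,u_0\cdot x_l+\xi_l+W_{1l},& \xi_l&=\sigma_l\,u_l\cdot\tilde x_1,\\
Y_{\mu l}&=\sigma_l\,u_l\cdot\tilde x_\mu+W_{\mu l},& \mu&\ge2.
\end{aligned} \tag{10}
$$

Subtracting known quantities does not change the degree. Put $d=\lfloor c_0n/\log(6L)\rfloor$. It suffices to treat degree at most $d^2$.

### B. The scalar channel

Let $\sigma^2\in[v/4,v]$, and consider

$$\mathsf P_s=\epsilon\delta_{\sigma s}+(1-\epsilon)\mathsf O_s,\qquad \mathsf O_s=\mathcal N(\sigma s,\Delta),\qquad \Lambda=\mathcal N(0,3\Delta/4).$$

Completing squares gives

$$\mathsf O_s\ge\sqrt{3/4}\,e^{-2vs^2/\Delta}\Lambda,\qquad \|\mathsf O_0\|^2=\sqrt{9/8}.$$

It also gives $\|\partial_x\mathcal N(x,\Delta)\|^2\le C\Delta^{-1}e^{3x^2/\Delta}$. Therefore

$$\|\mathsf O_s-\mathsf O_0\|^2\le C\frac{vs^2}{\Delta}e^{3vs^2/\Delta}. \tag{11}$$

The measure $\mathbb E[h_k(g)\delta_{\sigma g}]$ has density $h_k(y/\sigma)\varphi_{\sigma^2}(y)$. For every $k\ge0$, its squared norm is at most

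$$\sup_y\frac{\varphi_{\sigma^2}(y)}{\varphi_{3\Delta/4}(y)}\le2\sqrt{\Delta/v}.$$

These estimates prove (A1) and (A2).

### C. First application: one column

Fix a column and its radius $\sigma_l$. Apply Proposition 3 to its entries in rows $2,\dots,M$, which we denote by $Y_-$. The distinguished design vector is $\tilde x_1$. Take $\mathcal L$ to be the constants and $b=0$.

Put $\tilde s=u_l\cdot\tilde x_1$. By (4) and Cauchy–Schwarz, $|\mathbb Ef(g,Y_-)|^2\le2\|f\|_*^2$. Thus

$$|\mathbb Ef(\tilde s,Y_-)|^2\le(2J+4)\|f\|_*^2 \tag{12}$$

whenever $f$ is a sum of bounded functions of $t$ and at most $d$ entries.

By Markov's inequality, with probability at least $0.9$ the design $\tilde x$ is regular and $\mathbb E_{\sigma_l}J\le1$. Fix such a design. This one event serves all columns, because they are identically distributed given $\tilde x$.

We now regard a whole column as a single observation. Let $\omega=(\sigma_l,u_l,Y_-)$, and use $(Y_{1l}-\xi_l,\omega)$ as coordinates. In these coordinates, the kernel is the scalar channel with $\sigma=\sigma_0$, tensored with the law of $\omega$. Extend $\Lambda$ and $\mathsf O_s$ in the same way. Assumptions (A1) and (A2) are unchanged.

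For this column channel, let $\mathcal L$ be the span of bounded functions of $Y_{1l}$ and at most $d$ other entries. We verify (A3). The contribution of a clean first entry is

$$I_s(f)=\mathbb Ef(\sigma_0s+\xi_l,Y_-).$$

For $f\in\mathcal L$, apply (12) and then Cauchy–Schwarz over $\sigma_l$:

$$|I_s(f)|^2\le6\,\mathbb E\Big[e^{-a\tilde s^2}\int f(\sigma_0s+\sigma_lt,Y_-)^2e^{-t^2/4}\,dt\Big].$$

Under $\Lambda$, the conditional density of $Y_{1l}$ at $\sigma_0s+\sigma_lt$ is

$$\varphi_{3\Delta/4}(\sigma_0s+\sigma_lt-\sigma_l\tilde s)\ge c\Delta^{-1/2}e^{-2v(s^2+t^2+\tilde s^2)/\Delta}.$$

Since $2v/\Delta\le\min(a,1/4)$, a change of variables gives

$$|I_s(f)|^2\le C\sqrt{\Delta/v}\;e^{2vs^2/\Delta}\|f\|^2_{L^2(\Lambda)}. \tag{13}$$

Let $I_s^\flat$ be the signed measure whose density is the Riesz representative of $I_s$ in the closure of $\mathcal L$. It is measurable in $s$, since $L^2(\Lambda)$ is separable. Define

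$$\tilde b(s)=(1-\epsilon)(\mathsf O_s-\mathsf O_0)+\epsilon I_s^\flat,\qquad b(s)=\tilde b(s)-\mathbb E\tilde b(g).$$

This agrees with $\mathsf P_s-\mathsf Q$ on $\mathcal L$. Estimates (11) and (13) give (A3).

### D. Second application: the first row

A set of at most $d^2$ entries contains more than $d$ entries in at most $d$ columns. Every coordinate of our estimator therefore belongs to $\mathcal C_d$ for the column channel.

Apply Proposition 3 with $m=P$, $u=u_0$, and an auxiliary independent design vector $x_0$. Take $aL$ small enough. With total probability at least $1/2$, the preceding conditions hold, $x_1,\dots,x_P$ satisfy the regularity conditions, and $\mathbb E_{x_0}J\le10^{-5}$. Condition on such a realization.

Let $\hat u$ be a vector of functions of the observations, with coordinates in $\mathcal C_d$. Apply (1) to $f(t,y)=t\,\hat u(y)\cdot x_0$, first truncating in $t$. Since $\int t^2e^{-t^2/4}dt<8$,

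$$|\mathbb E(u_0\cdot x_0)(\hat u\cdot x_0)|^2\le8J\,\mathbb E(\hat u\cdot x_0)^2.$$

Average over $n/2\le\|x_0\|^2\le2n$. On this set the second moment of $x_0$ is $(1-o(1))I$. Cauchy–Schwarz yields

$$|\mathbb E\,u_0\cdot\hat u|\le0.01\,(\mathbb E\|\hat u\|^2)^{1/2}. \tag{14}$$

The unknown part of the first row is $z_l=\sigma_0s_l+\xi_l$, where $s_l=u_0\cdot x_l$. Let $\hat z$ be its estimator, and put $R^2=\mathbb E\|\hat z-z\|^2/P$. Regularity and independence give

$$\frac{\mathbb E\langle z,s\rangle}{P}\ge\frac{\sqrt v}{4},\qquad
\frac{\mathbb E\|s\|^2}{P}\le2,\qquad
\frac{\mathbb E\|z\|^2}{P}\le4v.$$

Use (14) with $\hat u=P^{-1}\sum_l\hat z_lx_l$, which satisfies $\|\hat u\|^2\le5\|\hat z\|^2/P$. We find

$$\frac{\sqrt v}{4}\le\sqrt2R+0.01\sqrt5\,(R+2\sqrt v).$$

Hence $R^2\ge v/64$. This holds on a conditioning event of probability at least $1/2$, and the argument applies to every row. Theorem 1 follows. ∎

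## V. Achievability

### A. Regression on an approximate subspace

For $x\in\mathbb R^m$, write $|x|=\|x\|/\sqrt m$. Fix $\lambda=1/16$ and $\eta=\lambda/100$. A subspace is *$\eta$-flat* if $\|x_S\|\le\eta\|x\|$ for all its vectors $x$ and all coordinate sets $S$ of size at most $\delta m$. Its orthogonal projection then shrinks every vector supported on such a set by a factor $\eta$.

We choose the universal constant $\delta$ as follows. For an $N\times m$ Gaussian matrix, a union bound shows that w.h.p. all submatrices with at most $\delta m$ columns have norm at most

$$\sqrt N+\sqrt{\delta m}+\sqrt{3\delta m\log(e/\delta)}.$$

If $N/m\le2\gamma$ is small, the smallest singular value of the full matrix is at least $\sqrt m/2$. Its row space is therefore $\eta/2$-flat once $\delta$ and $\gamma$ are small enough. Put $K=10/\sqrt\delta$.

**Lemma 5.** *Let $V\subset\mathbb R^m$ be an $\eta$-flat subspace of dimension $N\le2\gamma m$, with projection $\Pi$, and let $m=O(N)$. Let $z\sim\mathcal N(0,\Sigma)$, where*

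$$\Sigma_{ll}\le2,\qquad \|\Sigma\|_{\rm op}=O(1),\qquad \mathbb E|z-\Pi z|^2\le r^2/2,$$

*and $0<r\le1$ is fixed. Observe $z$ through the channel of Theorem 2(a) or 2(b), under the corresponding assumptions. In case (a), assume also that $r\le C_*\sqrt{\gamma\Delta}$, for a universal $C_*$ fixed before the constants of that theorem.*

*There is a polynomial-time algorithm that, given $V$, $r$ and the observations, returns $\hat z$ with $|\hat z-\Pi z|\le\lambda r$ w.h.p.*

*Proof.* Put $u=z-\Pi z$. Gaussian quadratic forms concentrate, so w.h.p.

$$|u|\le r,\qquad \sum_l\Pi_{ll}z_l^2\le3N,\qquad \max_lz_l^2=O(\log N).$$

Condition on such a $z$. We repeatedly use the following fact. If the $\xi_l$ are independent and centered, with fourth moments $o(N)$ uniformly in $l$, then w.h.p.

$$\|\Pi\xi\|^2=\sum_l\Pi_{ll}\operatorname{Var}\xi_l+o(m). \tag{15}$$

Indeed, the variance of the left side is $O(N\max_l\mathbb E\xi_l^4)$.

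We treat case (a) first, writing $y=z+w$. Constants below may depend on $\delta$ and $C_*$.

*Initialization.* Select a set $G$ by keeping each coordinate with probability $p=\delta/8$. Put $z^0=\Pi(1_Gy)/p$. By (15) and $\Delta\ge1$,

$$|z^0-\Pi z|\le\rho_0:=C\sqrt{\gamma\Delta}$$

w.h.p. Enlarge this constant so that $r\le\rho_0$.

*Narrowing the window.* Let $\psi_\tau$ be the odd function which equals $t$ on $[0,\tau]$, equals $2\tau-t$ on $[\tau,2\tau]$, and vanishes beyond $2\tau$. Set

$$\rho_j=2^{-j}\rho_0,\qquad \rho_*=\max(\lambda r,\ c_2\epsilon\sqrt\Delta),\qquad c_2=\frac{\lambda^2}{200K^2}.$$

As long as $\rho_j>\rho_*$, put

$$\tau=K\max(\rho_j,r),\qquad p_j=\frac{C_2\gamma\rho_j}{\epsilon^2\sqrt\Delta}.$$

Select each unused coordinate with probability $p_j$, obtaining $G_j$, and update

$$z^{j+1}=z^j+\frac1{\epsilon p_j}\Pi\big[1_{G_j}\psi_\tau(y-z^j)\big].$$

The hypothesis $\epsilon\ge C\gamma^{3/4}$ ensures that $\sum_jp_j\le\delta/8$. W.h.p., at most $\delta m/3$ coordinates are ever used in these steps.

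Suppose that $|z^j-\Pi z|\le\rho_j$, and put $e=z-z^j$. Given the past, the noise on unused coordinates is fresh. On such a coordinate, the mean update before projection is

$$\psi_\tau(e_l)+\frac{1-\epsilon}{\epsilon}(\psi_\tau*\varphi_\Delta)(e_l).$$

There are three contributions to $\Pi z-z^{j+1}$.

1. Used coordinates, together with those where $|e_l|>\tau$, number at most $\delta m$. Flatness bounds the resulting bias by $\eta|e|\le\rho_j/10$.
2. Oddness and $\|\varphi_\Delta''\|_\infty\le\Delta^{-3/2}$ give $|(\psi_\tau*\varphi_\Delta)(t)|\le C|t|\tau^3\Delta^{-3/2}$. The outlier bias is therefore at most $C\gamma^{3/2}\rho_j/\epsilon\le\rho_j/10$.
3. Each coordinate has variance at most
$$\frac{\tau^2(\epsilon+2\tau/\sqrt\Delta)}{\epsilon^2p_j}\le\frac{C\rho_j^2}{C_2\gamma}.$$
For large $C_2$, estimate (15) bounds the projected fluctuation by $\rho_j/10$.

Thus $|z^{j+1}-\Pi z|\le\rho_{j+1}$ w.h.p. The number of steps does not depend on $N$. If $\rho_*=\lambda r$, the proof in case (a) is complete.

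*A convex final step.* Otherwise, let $z^j$ be the last iterate. Put $\tau=2K\rho_*/\lambda$, and keep the set

$$A=\{l\text{ unused}:|y_l-z_l^j|\le\tau\}.$$

Let $E$ contain the used coordinates, those with $|z_l-z_l^j|>\tau$, and those with $|u_l|>Kr/2$. Then $E$ has size at most $(\delta/3+5/K^2)m$, and every clean coordinate outside $E$ belongs to $A$. The probability that a coordinate is an outlier in $A$ is at most

$$\tau/\sqrt\Delta=\frac{\lambda\epsilon}{100K}.$$

In case (b), we start at this point, with $A$ the clean set and $E=\{l:|u_l|>Kr/2\}$. The same properties hold.

Let $H$ be the Huber loss, with $H(0)=0$ and $H'(t)=\max(-Kr,\min(t,Kr))$. Minimize $\sum_{l\in A}H(y_l-\hat z_l)$ over $\hat z\in V$. For the analysis, write

$$\Psi(x)=\frac1m\sum_{l\in A}H(u_l+w_l-x_l),\qquad \xi_l=1_A(l)H'(u_l+w_l).$$

The clean contribution to $\mathbb E\xi_l$ equals $\epsilon u_l$ outside $E$, and lies between $0$ and $\epsilon u_l$ on $E$. Since $\Pi u=0$, flatness and (15) give, w.h.p.,

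$$|\Pi\xi|\le\big(\eta+\lambda/100+3K\sqrt{\gamma/\epsilon}\big)\epsilon r\le\lambda\epsilon r/20.$$

Put $\chi=\psi_{Kr/4}^2$. For $x\in V$ with $|x|=\lambda r$, convexity of $H$ gives

$$\Psi(x)-\Psi(0)\ge-\frac{\epsilon\lambda^2r^2}{20}+\frac1{2m}\sum_{l\text{ clean},\ l\notin E}\chi(x_l). \tag{16}$$

The set $E\cup\{l:|x_l|>Kr/4\}$ has size at most $\delta m$. The sum in (16) therefore has mean at least $\epsilon(1-\eta^2)\lambda^2r^2m$.

The function $\chi$ is bounded, vanishes at zero, and is $Kr/2$-Lipschitz. Symmetrization and the contraction inequality [21] bound the expected maximal deviation of this sum, over $x$, by

$$2Kr\cdot\lambda r\sqrt m\cdot\sqrt{\epsilon N}\le3K\lambda r^2m\sqrt{\epsilon\gamma}.$$

By bounded differences, the maximal deviation exceeds its mean by only $o(m)$ w.h.p. Since $\epsilon\ge C\gamma$, the right side of (16) is at least $\epsilon\lambda^2r^2/5$ on the whole sphere $|x|=\lambda r$. By convexity, every sufficiently accurate minimizer lies inside this sphere. ∎

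### B. Alternating between rows and columns

We now prove Theorem 2(a) and 2(b). Put $\sigma_*=\sqrt{MP/N}$. Let $Y^0=Y$ in case (a), and $Y^0=1_\Omega Y/\epsilon$ in case (b). The estimates of Sec. II B give, w.h.p.,

$$\|Y^0-Z\|_{\rm op}\le\kappa\sigma_*,\qquad
\kappa=\begin{cases}C\sqrt{\gamma\Delta}&\text{in case (a)},\\ C\sqrt{\gamma/\epsilon}&\text{in case (b)}.\end{cases}$$

For (b), condition on $Z$. W.h.p. its entries are $O(\sqrt{\log N})$, and all its rows and columns have mean square at most $2$. In both cases our assumptions make $\kappa$ and $\gamma$ as small as needed.

Consider fixed row and column sets $I,J$, of sizes at least $M/2$ and $P/2$. W.h.p., the nonzero singular values of $Z_{IJ}$ are at least $\sigma_*/4$, and its row and column spaces are $\eta/2$-flat.

Using only the observations on $I\times J$, we construct estimates $V_t(I,J)$ and $U_t(I,J)$ of these two spaces. They have dimension $N$ and satisfy the following properties w.h.p.:

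- Their projections are within $16\kappa$ of the true projections in operator norm.
- Projecting $Z_{IJ}$ on either estimate leaves a residual of Frobenius norm at most $r_t\sqrt{|I||J|}$, where $r_t=4\kappa2^{-t}$.

We use an elementary perturbation bound. Suppose that $A$ has rank $N$ and smallest nonzero singular value at least $s$. If $\hat A$ has rank at most $N$ and $\|\hat A-A\|_{\rm op}\le b<s$, their column-space projections differ by at most $b/s$. The same holds for row spaces.

For $t=0$, take the spaces of the best rank-$N$ approximation to $Y^0_{IJ}$. That approximation is within $2\kappa\sigma_*$ of $Z_{IJ}$. The projection error is at most $8\kappa$, and the residual is at most $2\kappa\sigma_*\sqrt N$, as required.

Fix a final depth $T$. To construct $U_{t+1}(I,J)$, divide $I$ into $4(T+1)$ nearly equal parts $I_k$. For each $\mu\in I_k$, apply Lemma 5 with

$$V=V_t(I\setminus I_k,J),\qquad r=2r_t.$$

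We check its hypotheses. Condition on $X$ and on the computation outside $I_k$, and put $I'=I\setminus I_k$. The row is Gaussian with covariance $\Sigma=X_J^{\mathsf T}X_J/N$, and its noise is fresh. The bounds on $\Sigma$ hold w.h.p. The space $V$ is $\eta$-flat if $16\kappa\le\eta/2$. Finally, $s_{\min}(F_{I'})^2\ge|I'|/(2N)$ w.h.p., so

$$\mathbb E|\Pi^\perp z|^2=\frac{\|X_J\Pi^\perp\|_F^2}{N|J|}\le2r_t^2.$$

Replace any output with $|\hat z|>3$ by zero, and assemble the outputs into $\hat Z$. W.h.p., all but $o(M)$ rows satisfy $|\hat z-\Pi z|\le2\lambda r_t$ and $|\Pi^\perp z|\le2r_t$. The other rows contribute $o(MP)$ to the squared error.

Let the columns of $Q$ be an orthonormal basis of $V_0(I,J)$. For each part $I_k$, we have $\|\Pi^\perp Q\|_{\rm op}\le24\kappa$. Hence

$$\|(\hat Z-Z_{IJ})Q\|_F\le(2\lambda+48\kappa+o(1))\,r_t\sqrt{|I||J|}. \tag{17}$$

Project $\hat ZQ$, in Frobenius norm, onto the convex set

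$$\{A:\|A-Y^0_{IJ}Q\|_{\rm op}\le\kappa\sigma_*\}.$$

This is done by clipping singular values. Let $A$ be the result, and let $U_{t+1}(I,J)$ be its column space.

The convex set contains $Z_{IJ}Q$, whose smallest singular value is at least $\sigma_*/8$. The perturbation bound gives the first required property. Projection does not increase the error in (17). Also, multiplication by $Q$ shrinks vectors in the true row space by at most a factor two. Therefore

$$\|\Pi_{U_{t+1}}^\perp Z_{IJ}\|_F\le2\|A-Z_{IJ}Q\|_F\le\tfrac12r_t\sqrt{|I||J|},$$

provided $\kappa\le1/500$. This is the second property. Transposition gives $V_{t+1}$.

One last round of row regressions, using $V_T$, estimates the full matrix with root-mean-square error at most $3r_T$ w.h.p. All index sets retain at least half their original size. The number of recursive calls depends only on $T$, so the running time is polynomial. The bound on the output makes the failure event negligible in expectation. Since $T$ is arbitrary, (a) and (b) follow. ∎

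### C. Identifying the clean entries without a time limit

To prove (c), it suffices to recover $\Omega$ w.h.p. and then apply (b).

Let $\mathcal T=\{AX+FB\}$ be the tangent space at $Z$. Its dimension is $N(M+P-N)\le2\gamma MP$. Call a set of entries *spanning* if no nonzero element of $\mathcal T$ vanishes on it. For each set, this is a polynomial rank condition, so its truth value is the same for almost all $(F,X)$.

We first show that a random set of density $\epsilon/2$ is spanning w.h.p. It can be coupled to contain two independent sets of density $\epsilon/4$. The first can in turn be coupled to contain, w.h.p., $\lfloor\epsilon MP/8\rfloor$ independent uniform draws.

Expose these draws in order. Let $\mathcal T'$ be the subspace of $\mathcal T$ vanishing on the exposed entries, and let $E$ be the union of the supports of its elements. While $|E|>\delta^2MP$, each draw lowers $\dim\mathcal T'$ with probability at least $\delta^2$. Since $\epsilon\ge C\gamma$, we finish with $|E|\le\delta^2MP$ w.h.p.

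Delete the rows and columns in which $E$ has density greater than $\delta$. At most a $\delta$ fraction of each is deleted; let $I,J$ remain. Flatness shows that $F_I$ and $X_J$ have full rank. It also shows, for $D\in\mathcal T'$, that

$$\|D_{IJ}\|_F^2\le\|\Pi_{\operatorname{col}F_I}D_{IJ}\|_F^2+\|D_{IJ}\Pi_{\operatorname{row}X_J}\|_F^2\le2\eta^2\|D_{IJ}\|_F^2.$$

Thus $D_{IJ}=0$.

Write $D=AX+FB$. Replacing $(A,B)$ by $(A+FG,B-GX)$ for a suitable $G$, we may assume that $B_J=0$. W.h.p., the second random set has at least $N$ entries in $J$ in every row, and at least $N$ entries in every column. Almost surely, any $N$ columns of $X$ are independent, as are any $N$ rows of $F$. If $D$ vanishes on the second set, it follows that $A=0$ and then $B=0$. This proves the claim.

Call a set $S$ *certified* if two conditions hold:

- $S\setminus\{e\}$ is spanning for every $e\in S$.
- Some matrix of rank at most $N$ agrees with $Y$ on $S$.

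W.h.p., $\Omega$ splits into two disjoint spanning sets, so it is certified.

Almost surely, no certified set contains an outlier. To see this, fix $\Omega$, a set $S$ satisfying the first condition, and an entry $e\in S\setminus\Omega$. Choose a spanning set $S_0\subset S\setminus\{e\}$ of size $\dim\mathcal T$. The map $(F,X)\mapsto Z_{S_0}$ is a submersion almost everywhere, so $Z_{S_0}$ has a density. Hence $Y_{S_0\cup\{e\}}$ has a density in dimension $\dim\mathcal T+1$. By Sard's theorem, the restrictions of matrices of rank at most $N$ form a null set in this space.

There are finitely many choices of $S$ and $e$. The union of the certified sets therefore equals $\Omega$ w.h.p., which completes the proof of Theorem 2. ∎

## VI. Discussion and conclusions

For large comparable aspect ratios, robust PCA and matrix completion are both statistically solvable at a clean fraction of order $\gamma$. With the unit-variance Gaussian outliers of [1], low-degree estimation for robust PCA requires order $\gamma^{3/4}$, and a polynomial-time algorithm attains this order. The ratio to the threshold predicted in [1] diverges as $\gamma^{-1/4}$.

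The degree $\Theta(N^2)$ shows that the obstruction is collective. It survives when each summand may perform an exhaustive search within a row or column. Under the usual correspondence between degree and the logarithm of the running time, it suggests a cost $\exp(N^{2-o(1)})$, whereas robust regression with a known factor can be solved in time $\exp(O(N))$.

That correspondence is a heuristic, and low-degree predictions do fail in some models; see [22] for an example in robust subspace recovery. Theorem 1 is unconditional only for the stated class of estimators. Theorem 2(a) concerns running time and asymptotic MSE. We have not bounded the coordinate degree of that algorithm, and we do not claim exact recovery at finite $N$.

Our constants are not optimized, so the results do not locate the transition at the small aspect ratios plotted in [1]. The two bounds also match only when $\alpha$ and $\pi$ are comparable. Section II A suggests that the sharp threshold, as $\gamma\to0$, is $(32/27)^{1/4}\gamma^{3/4}$. We leave this constant as a conjecture.
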